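# The Proximal Mapping of Graph-Guided Capped-ℓ₁ Regularization: Polynomial Time Under Full Row Rank, NP-Hard at Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** Splitting methods for non-convex compositely regularized problems are motivated by the difficulty of the proximal mapping of $r(Fx)$, and their convergence theory often assumes that $F$ has full row rank. We ask whether the mapping is still difficult under this assumption. For the graph-guided capped-$\ell_1$ penalty it is not: an exact global minimizer can be computed in polynomial time. The main step shows that, on an $n$-vertex tree with convex vertex costs and truncated convex edge costs, every dynamic programming message has $O(n^{\log_2 5})$ convex pieces. For truncated total variation, the previous bound was exponential. We then prove that the mapping is NP-hard on unweighted graphs of treewidth two, and that the same holds for the least-squares Potts model.

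**Key words:** proximal mapping; capped-$\ell_1$ penalty; graph-guided regularization; Potts model; treewidth

## 1 Introduction

This paper concerns the regularized learning problem

$$\min_{x\in\mathbb R^d}\ l(x)+r(Fx),\qquad r(z)=\sum_i\gamma\min\{|z_i|,\theta\},\tag{1}$$

where $l$ is a smooth loss, $F$ is a penalty matrix, and $\gamma,\theta>0$. In graph-guided learning, each row of $F$ compares two coordinates of $x$.

Qiao et al. [1] solve problem (1) by a Linearized Alternating Direction Method of Multipliers (LADMM). They set aside proximal gradient methods such as General Iterative Shrinkage and Thresholding (GIST) [2], because each step would require a solution of

$$\min_{x\in\mathbb R^d}\ \frac\delta2\|x-b\|^2+r(Fx).\tag{2}$$

Their convergence theorems, however, assume $\lambda_{\min}(FF^\top)>0$. This is a strong restriction on a graph-guided matrix: for an incidence matrix it says that the graph is a forest. It is therefore natural to ask whether problem (2) is hard for the graph-guided matrices that this theory covers, and, if not, how soon it becomes hard outside that class.

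We answer both questions.

- If $F$ has full row rank and at most two nonzero entries per row, problem (2) is exactly solvable in polynomial time (Theorem 2). This rests on a bound for messages on trees that holds for all truncated convex edge costs (Theorem 1).
- If $F$ is the incidence matrix of a graph of treewidth two, problem (2) is NP-hard. It is also NP-hard under full row rank with three nonzero entries per row (Theorem 3).

Forests have treewidth one, so the boundary in terms of treewidth is exact.

## 2 Related Work

On a path, a solution of problem (2) is constant on segments, and there are only $O(d^2)$ possible segments. Dynamic programming for such models is classical; see, for example, Ref. [3]. A tree can have exponentially many connected subsets, so enumeration no longer works.

Kolmogorov, Pock, and Rolínek [4] give a message-passing algorithm on trees for truncated total variation, which is the capped-$\ell_1$ edge cost. They show that one edge turns $t$ breakpoints into at most $2t+1$, and they note that they have no polynomial bound. The extension to non-convex piecewise quadratic terms in Ref. [5] also has an exponential worst-case bound. The forward pass of our algorithm is the one in these papers. Our contribution is its analysis.

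The closest positive result is due to Li and Han [6]. They solve the Potts model on trees, in which an edge pays a fixed price whenever its endpoints differ. Their algorithm has polynomial oracle complexity for vertex costs in a weak Chebyshev space of fixed degree, with a nearly quadratic bound for quadratic costs. Potts messages are formed by pointwise sums and minima. Capped-$\ell_1$ messages also involve min-convolutions, which move breakpoints and create new pieces. Theorem 1 covers these operations and places no restriction on how often the vertex costs cross. We do not improve their exponent in the quadratic Potts case. Quadratic-time algorithms on trees are also known for two different models, quadratic programs with vertex indicators [7] and with box constraints [8].

Known hardness results use general graphs [9] or a general design matrix [10]. With finitely many labels, the Potts model is tractable at every fixed treewidth. In quadratic programming, a graph of small treewidth can carry the partial sums of a Subset Sum instance through products $x_ux_v$. Problem (2) contains no such products, and our reduction has to synthesize them to exponential accuracy.

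We use two standard ideas: monotonicity of minimizers under a submodular coupling [11], and splitting a formula at a centroid [12].

## 3 Preliminaries

All inputs are rational, $\delta>0$, and polynomial time refers to the bit model. We consider two assumptions.

**Assumption 1** Each row of $F$ has at most two nonzero entries.

**Assumption 2** $\lambda_{\min}(FF^\top)>0$.

The second is Assumption 4 of Ref. [1]. Under Assumption 1, the *graph of $F$* is the multigraph on the columns with one edge for each row having two nonzero entries. If Assumption 2 also holds, no connected component has more edges than vertices. Hence each component contains at most one cycle.

In Section 4, functions on $\mathbb R$ are continuous and bounded below. An *edge function* $\psi$ is either a nonnegative coercive convex function or, as an exception, the function equal to $0$ at the origin and $+\infty$ elsewhere. We write

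$$(g\,\square\,\psi)(x)=\min_y\ [g(y)+\psi(x-y)].$$

Let $N(g)$ be the least number of points whose removal leaves intervals on which $g$ is convex. Clearly $N(g+h)\le N(g)+N(h)$.

We also need a relative count. For $g\le G$, let $\nu(g\mid G)$ be the least number of disjoint intervals such that $g$ is convex on each of them and $g=G$ outside their union. Intervals of every type are allowed. We permit $G\equiv+\infty$, in which case $\nu(g\mid+\infty)\le N(g)+1$.

## 4 Exact Proximal Mapping

In this section, we first describe the algorithm and then bound the size of its messages.

### 4.1 Algorithm

On a tree with root $o$ and parent map $\operatorname{pa}$, consider

$$\min_x\ \sum_vq_v(x_v)+\sum_{v\ne o}\min\{\psi_v(x_{\operatorname{pa}(v)}-x_v),\,c_v\}.\tag{3}$$

The messages are

$$f_v=q_v+\sum_{u:\operatorname{pa}(u)=v}g_u,\qquad g_v=\min\{f_v\,\square\,\psi_v,\ C_v\},\tag{4}$$

where $C_v=\inf f_v+c_v$. At the root, $\psi_o$ and $c_o$ may be chosen arbitrarily. The optimal value is $\inf f_o$.

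On a tree, problem (2) has the form (3). Indeed, rescaling the variables successively from the root turns each two-entry row into a multiple of $x_{\operatorname{pa}(v)}-x_v$. Then $\psi_v=w_v|\cdot|$ with $w_v>0$, and $c_v=\gamma\theta$. Rows with one nonzero entry are absorbed into $q_v$.

**Algorithm 1** Exact solution of problem (2)

For each component of the graph of $F$:

1. If it has a cycle, set aside the cycle edges and root the remaining trees at the cycle vertices. Otherwise choose any root.
2. Rescale each tree and compute the messages (4) from the leaves upward, merging adjacent identical pieces.
3. Optimize the root values. For a cycle, use the finite candidate sets in Appendix A.4.
4. Recover the other variables from the roots downward, and undo the rescaling.

### 4.2 Complexity analysis

A truncation can double $N$, which is the source of the exponential bound. The next lemma shows that it never increases $\nu$.

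**Lemma 1** Let $g\le G$, let $\psi$ be an edge function, and let $C\in\mathbb R$. Then

1. $\nu(g+h\mid G+h)\le\nu(g\mid G)+N(h)$;
2. $\nu(g\,\square\,\psi\mid G\,\square\,\psi)\le\nu(g\mid G)$;
3. $\nu(\min\{g,C\}\mid\min\{G,C\})\le\nu(g\mid G)$;
4. $N(g)\le N(G)+2\nu(g\mid G)$ if $G$ is finite.

The factor two can therefore be paid once for an entire path. Applying this to the path from a centroid to the root gives the structural result. Put $\omega=\log_25<2.33$, and let $n_v$ be the size of the subtree at $v$.

**Theorem 1** Suppose $N(q_v)\le K-1$ for all $v$. For arbitrary edge functions $\psi_v$ and arbitrary real constants $C_v$, the functions in Eq. (4) satisfy

$$N(g_v)\le 2Kn_v^{\omega}.$$

For example, take strictly convex quadratics $q_v$ and $\psi_v(z)=w_vz^2$. This is the weak membrane model [13] on a tree. Each message is a minimum of finitely many quadratics, and every change of quadratic is a concave kink. Thus each message has at most $2n^\omega+1$ quadratic pieces.

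For capped-$\ell_1$ edges, one convex piece may contain several quadratic pieces. The following lemma accounts for them. We say that $f$ has an *upward kink* at $y$ if $f'(y-)<f'(y+)$.

**Lemma 2** In problem (3) on $n$ vertices, let $\psi_v=w_v|\cdot|$. Suppose each $q_v$ has at most $K$ pieces, all convex polynomials of degree at most two, with rational coefficients and breakpoints. Then:

1. every message has $O(Kn^{\omega+1})$ pieces;
2. all messages can be computed with $O(Kn^{\omega+2})$ operations on rationals and quadratic irrationals of polynomial bit length;
3. a message has an upward kink only at points where some $q_v$ has one.

In particular, the truncated total variation algorithm of Ref. [4] runs in polynomial time.

**Theorem 2** Under Assumptions 1 and 2, Algorithm 1 computes a rational global minimizer of problem (2) in polynomial time. Assumption 2 may be replaced by the condition that each component of the graph of $F$ has at most one cycle. For a weighted incidence matrix of a forest, the number of operations is $O(d^{\omega+2})$.

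Consequently, GIST can be run on these instances of problem (1) with exact proximal steps. If $\nabla l$ is $L$-Lipschitz and $\delta>L$, the usual descent estimate [2] gives a decrease of at least $\frac{\delta-L}2\|x^{k+1}-x^k\|^2$ per step. Unlike the LADMM penalty required in Ref. [1], the parameter $\delta$ does not depend on $\lambda_{\min}(FF^\top)$.

## 5 Hardness at Treewidth Two

We now drop Assumption 2. We first encode Subset Sum in an auxiliary model and then realize that model as an unweighted denoising problem.

### 5.1 Construction

A *network* is a function

$$\Psi(x)=\sum_v\mu_vx_v^2+\sum_{e=uv}\min\{\ell_e^{+}(x_u,x_v),\ \ell_e^{-}(x_u,x_v)\}\tag{5}$$

on a two-terminal series-parallel multigraph. Here the $\ell_e^\pm$ are affine, and $\mu_v>0$ at every non-terminal vertex. Its *response* $H(x,y)$ is the minimum of $\Psi$ with the terminals fixed at $x$ and $y$.

Let $n$ be a power of two, and let $0<p_1\le1/4$ and $0<p_{i+1}\le p_i/200$ for $i<n$. Define

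$$S=\Big\{\sum_{i\in I}p_i:\ I\subseteq\{1,\dots,n\}\Big\},\qquad \Sigma=\sum_ip_i\le\frac12,\qquad \rho=\frac{p_n}4.$$

Sums over distinct subsets differ by at least $4\rho$. We want a response that approximates $(x-s)^2+sy$ near each of the $2^n$ points $s\in S$. For $n=1$, take the single edge

$$H(x,y)=x^2+\min\{0,\ p_1^2-2p_1x+p_1y\}.\tag{6}$$

For $n>1$, let $H_1$ and $H_2$ correspond to the first and second halves of the sequence. For a large $M$, set

$$H(x,y)=\tfrac12H_1(x,2y)+\min_z\Big[\tfrac12H_1(x,4z)+z^2+MH_2\big(z,-\tfrac{2x}M\big)+MH_2\big(z,\tfrac yM\big)\Big].\tag{7}$$

The variable $z$ stores the low digits of $x$. The high digits are read twice, by two separate copies of $H_1$. This duplication keeps the graph series-parallel.

### 5.2 Complexity analysis

**Lemma 3** Given $0<\varepsilon\le\rho^2/4$, one can construct in polynomial time a network with $n^2$ edges and terminal coefficients $\mu=1$ and $\mu=0$, whose response has the following properties.

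- **(a)** $H(x,y)-x^2$ is $2\Sigma$-Lipschitz in $x$ and $\Sigma$-Lipschitz in $y$ on $\mathbb R^2$.
- **(b)** If $s\in S$, $|x-s|\le\rho$, and $|y|\le\rho/8$, then $|H(x,y)-(x-s)^2-sy|\le\varepsilon$.
- **(c)** If $|x|\le1$, $\operatorname{dist}(x,S)>\rho$, and $|y|\le\rho/8$, then $H(x,y)\ge xy+\rho^2/2$.

The next lemma converts a network exactly into a Potts problem with unit weights.

**Lemma 4** Given a network $\Psi$ with all $\mu_v=1$, one can construct in polynomial time a simple graph of treewidth at most two, with incidence matrix $F$, a vector $b\in[-2,2]^d$, and rationals $\lambda>0$ and $\lambda_0$ such that

$$\min_x\ \big[\|x-b\|^2+16\|Fx\|_0\big]=\lambda\min\Psi+\lambda_0.\tag{8}$$

Combining the two lemmas gives the hardness result.

**Theorem 3** Fix rational $\gamma,\theta>0$. Given $F$, $b$, $\delta$, and a rational threshold, it is NP-hard to decide whether the optimal value of problem (2) is at most the threshold. This holds in each of the following classes:

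1. $F$ is the unweighted incidence matrix of a graph of treewidth at most two;
2. $F$ satisfies Assumption 2 and has three nonzero entries per row.

In the first class, minimizing the Potts objective $\|x-b\|^2+16\|Fx\|_0$ is NP-hard as well.

Thus neither assumption in Theorem 2 can simply be removed. The hardness at bounded treewidth is of the weak kind. Dynamic programming on a grid attains additive error $\epsilon$ in time polynomial in the input size, $1/\epsilon$, and the magnitudes of the data.

## 6 Conclusion

For graph-guided capped-$\ell_1$ regularization, the rank assumption used to analyze LADMM already makes the proximal mapping exactly computable in polynomial time. Tractability fails at treewidth two, for both capped-$\ell_1$ and Potts penalties. These are worst-case results. We have not compared running times experimentally, and we do not claim that the exponent $\log_25$ is optimal.

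## Appendix

### A.1 Proof of Lemma 1

Fix intervals attaining $\nu(g\mid G)$.

(1) Split them at the $N(h)$ exceptional points of $h$. Each point adds at most one interval. By continuity, it can be assigned to either side without losing convexity.

(2) For the exceptional edge function, min-convolution is the identity. Otherwise let $y(x)$ be the least minimizer of $g(y)+\psi(x-y)$.

This selection is nondecreasing. Suppose that $x<x'$ and $y=y(x)>y'=y(x')$. Convexity gives

$$\psi(x-y')+\psi(x'-y)\le\psi(x-y)+\psi(x'-y').$$

Adding $g(y)+g(y')$ shows that $y'$ is also a minimizer for $x$, a contradiction.

For each chosen interval $I$, the set $J=\{x:y(x)\in I\}$ is therefore an interval, and these sets are disjoint. On $J$,

$$(g\,\square\,\psi)(x)=\inf_{y\in I}\,[g(y)+\psi(x-y)],\tag{9}$$

which is convex in $x$. If $x$ belongs to no such $J$, then $g(y(x))=G(y(x))$. Hence $(g\,\square\,\psi)(x)\ge(G\,\square\,\psi)(x)$, and the reverse inequality follows from $g\le G$.

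(3) Replace each $I$ by $I\cap\{g<C\}$, which is an interval by convexity. On it, $\min\{g,C\}=g$. Outside the new intervals, either $g=G$ or $C\le g\le G$. In both cases the two truncated functions agree.

(4) Remove the endpoints of the intervals and the exceptional points of $G$. Each remaining component either lies in a chosen interval or is an interval on which $g=G$ is convex. ∎

### A.2 Proof of Theorem 1

It suffices to treat the root $o$. We use induction on the number $n$ of vertices. For $n=1$, Lemma 1 gives $\nu(g_o\mid C_o)\le\nu(q_o\mid+\infty)\le K$, so $N(g_o)\le2K$.

Let $n\ge2$, and choose a deepest vertex $v$ with $n_v>n/2$. Let the path from $v$ to $o$ have $k$ vertices. Let $U$ consist of the vertices off this path whose parents are on it. Then

$$n_u\le n/2\quad(u\in U),\qquad\sum_{u\in U}n_u=n-k.$$

Replace $g_v$ by the constant $C_v$ and recompute Eq. (4) along the path, keeping all constants $C_u$ unchanged. Call the resulting functions $G_u$. By monotonicity, $g_u\le G_u$.

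If $v=o$, then $G_o$ is constant. Otherwise $G_o$ is the root message of the tree obtained by deleting the subtree at $v$ and adding $C_v$ to its parent's vertex cost. That tree has fewer than $n/2$ vertices. In either case,

$$N(G_o)\le2K(n/2)^\omega.$$

Parts (2) and (3) of Lemma 1 give $\nu(g_v\mid C_v)\le1+N(f_v)$. Applying parts (1)–(3) along the path, and then the induction hypothesis, yields

$$\nu(g_o\mid G_o)\le kK+\sum_{u\in U}N(g_u)\le kK+2K(n-k)(n/2)^{\omega-1}\le4K(n/2)^\omega.$$

Part (4) now gives $N(g_o)\le10K(n/2)^\omega=2Kn^\omega$. ∎

### A.3 Proof of Lemma 2

*Number of pieces.* Let $P(f)$ count the polynomial breakpoints of $f$. By Theorem 1, $N(f_v)+1\le2Kn_v^\omega$. Partition the line into $N(f_v)+1$ intervals of convexity of $f_v$.

For one such interval $I$, the right side of Eq. (9), with $g=f_v$, equals $f_v$ on a subinterval of $\bar I$ and is affine on either side. Counting also the boundaries of the intervals $J$, min-convolution adds at most $3(N(f_v)+1)$ breakpoints. Truncation adds at most two per interval $J$. Therefore

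$$P(g_v)\le\sum_{u:\operatorname{pa}(u)=v}P(g_u)+11Kn_v^\omega,$$

and so $P(g_v)\le11Kn_v^{\omega+1}$. The same order bounds $P(f_v)$.

*Number of operations.* We have

$$(f\,\square\,w|\cdot|)(x)=\min\Big\{wx+\min_{y\le x}[f(y)-wy],\ -wx+\min_{y\ge x}[f(y)+wy]\Big\}.$$

Running minima, pointwise minima, and $\min f$ are computed by linear sweeps through the pieces. At a vertex with $k_v$ children, merging the breakpoint lists costs an additional factor $O(\log(2+k_v))$. These factors sum to $O(n)$, giving $O(Kn^{\omega+2})$ operations.

*Kinks.* Fix $x$. Either $g_v(x)=f_v(x)$, or $g_v(x)$ is the value at $x$ of a line

$$t\mapsto st+f_v(y)-sy+c,\qquad(s,c)\in\{(\pm w_v,0),(0,c_v)\},\tag{10}$$

where $y$ is a local minimizer of $f_v(y)-sy$. In the respective cases, $f_v$ or this line majorizes $g_v$ near $x$ and touches it at $x$. Thus $g_v$ can have an upward kink at $x$ only if $f_v$ does. Part (3) follows by induction.

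*Bit length.* A piece $Ax^2+Bx+D$ of $g_v$ is either a piece of $f_v$ or a line (10). Inductively, $A$ and $B$ are signed sums of $O(n_v)$ input numbers.

For a line (10), let $A'x^2+B'x+D'$ be a piece of $f_v$ adjacent to $y$. By part (3), either $y$ is an input breakpoint or $2A'y+B'=s$. Hence $D-D'-c=A'y^2+(B'-s)y$ is zero, or equals $-(B'-s)^2/(4A')$, or is evaluated at an input breakpoint. In each case its bit length is polynomially bounded independently of $D'$.

It follows that every $D$ is a sum of $O(n)$ rationals of polynomial length. Breakpoints are roots of differences of adjacent pieces, so they can be represented and compared in polynomial time. ∎

### A.4 Proof of Theorem 2

The rescaling factors are products of at most $d$ ratios of entries of $F$, so they have polynomial length. We leave the root variables unscaled. Lemma 2 applies with polynomial $K$, and with $K=1$ for an incidence matrix.

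Every piece of $f_v$ is strictly convex, and an upward kink can occur only at $0$. We will use the following consequence.

> A local minimizer of $f_v(t)+st$ is either $0$ or the vertex of one of its parabolic pieces. The same holds for $\sum_if_i(\pi_it)+st$ with nonzero $\pi_i$.

This gives a finite list of rational candidates at the root of a tree. In the downward pass, an optimal child value either equals its parent's value or locally minimizes $f_v(t)+st$ for some $s\in\{0,\pm w_v\}$. It is therefore found by one scan of $f_v$.

It remains to treat a cycle with vertices $1,\dots,k$. After eliminating the attached trees, we must minimize

$$\sum_if_i(x_i)+\sum_i\gamma\min\{|a_ix_i+a_i'x_{i+1}|,\theta\},$$

with indices taken modulo $k$ and all $a_i,a_i'$ nonzero. Fix a minimizer, and call an edge *tight* if $a_ix_i+a_i'x_{i+1}=0$.

If some edge is not tight, the tight edges divide the vertices into arcs. On each arc, $x_i=\pi_it$, where the nonzero factors $\pi_i$ depend only on the arc. The cost of each non-tight edge is locally majorized, with equality at the minimizer, by an affine function of its argument with slope $0$ or $\pm\gamma$. At most two such edges meet the arc. Hence $t$ locally minimizes $\sum_if_i(\pi_it)+st$ for one of at most nine computable values of $s$.

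If every edge is tight, then either all cycle variables vanish, or the tight equations define a line. In the latter case the same conclusion holds for the whole cycle with $s=0$.

Enumerating the $O(k^2)$ arcs, the slopes, and the parabolic pieces thus gives, for each $i$, a list of polynomially many rationals containing the optimal $x_i$. For each candidate for $x_1$, dynamic programming over these lists solves the remaining path problem. The best result is a global minimizer. ∎

### A.5 Proof of Lemma 3

We begin with an observation. For a nonempty $T\subseteq S$,

$$\min_{s\in T}\,[(x-s)^2+sy]=xy+\operatorname{dist}(x-y/2,T)^2-y^2/4.\tag{11}$$

Suppose $|y|\le\rho/8$. If $x$ is within $\rho$ of some $s\in T$, that point attains the minimum. If $\operatorname{dist}(x,T)>\rho$, the minimum is at least $xy+7\rho^2/8$. This proves (b) and (c) for Eq. (6), where (a) is immediate.

For $n>1$, use Eq. (7) with $M=8/\varepsilon$, and construct $H_1,H_2$ with accuracy $\varepsilon'=\varepsilon^2/64$. Use subscripts $1,2$ for the quantities belonging to the two halves. Then

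$$S=S_1+S_2,\qquad\rho_2=\rho\le\rho_1/200,\qquad4\Sigma_2\le\rho_1/8.$$

*Size and property (a).* Equation (7) places two networks in parallel between $x$ and $z$, one between $z$ and $y$, and one between $x$ and $y$. The result is series-parallel and has $4(n/2)^2=n^2$ edges. The quadratic coefficients at $x,y,z$ are $1,0,2M+1$.

Since $64/\varepsilon'=(64/\varepsilon)^2$, the bit length of the accuracy essentially doubles at each of the $\log_2n$ levels. All coefficients therefore have polynomial length. The Lipschitz constants in $x$ and $y$ add up to $2\Sigma_1+2\Sigma_2$ and $\Sigma_1+\Sigma_2$. This proves (a).

*Eliminating $z$.* Fix $|x|\le1$ and $|y|\le\rho/8$. Let $\Phi(z)$ be the bracket in Eq. (7), and put $\phi(z)=\frac12H_1(x,4z)+z^2$.

By (a), $\Phi(z)-(2M+1)z^2$ is $(2M+1)$-Lipschitz, so the minimizers of $\Phi$ lie in $[-1,1]$. On this interval $\phi$ is $3$-Lipschitz. Both second arguments of $H_2$ have absolute value at most $\rho/8$.

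If $|z-s|\le\rho$ with $s\in S_2$, property (b) gives

$$\big|\Phi(z)-2M(z-s)^2-s(y-2x)-\phi(z)\big|\le2M\varepsilon'=\varepsilon/4.$$

Moreover,

$$2M(z-s)^2+\phi(z)\ge\phi(s)-\frac9{8M}\ge\phi(s)-\frac\varepsilon4.$$

If $|z|\le1$ and $\operatorname{dist}(z,S_2)>\rho$, property (c) and $M\rho^2\ge32$ give

$$\Phi(z)\ge M\rho^2+z(y-2x)+\phi(z)\ge32-3+\phi(0)-3>\phi(0).$$

Since $0\in S_2$, these estimates imply

$$\Big|H(x,y)-\tfrac12H_1(x,2y)-\min_{s\in S_2}\big[\tfrac12H_1(x,4s)+s^2+s(y-2x)\big]\Big|\le\frac\varepsilon2.\tag{12}$$

All second arguments of $H_1$ in Formula (12) have absolute value at most $\rho_1/8$.

*Case 1: $|x-s_1|\le\rho_1$ for some $s_1\in S_1$.* Substituting (b) for both occurrences of $H_1$ gives

$$\Big|H(x,y)-\min_{s\in S_2}\big[(x-s_1-s)^2+(s_1+s)y\big]\Big|\le\frac\varepsilon2+\varepsilon'\le\varepsilon.$$

Every $x$ within $\rho$ of a point $s_1+s_2\in S$ falls under this case with that $s_1$. Thus Eq. (11), with $T=s_1+S_2$, proves (b). It also proves (c) in this case, because $7\rho^2/8-\varepsilon\ge\rho^2/2$.

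*Case 2: $\operatorname{dist}(x,S_1)>\rho_1$.* Substituting (c) in Formula (12) gives

$$H(x,y)-xy\ge\frac{\rho_1^2}2+\min_{s\in S_2}(s^2+sy)-\frac\varepsilon2\ge\frac{\rho_1^2}2-\frac{y^2}4-\frac\varepsilon2\ge\frac{\rho^2}2.$$

This completes the induction. ∎

### A.6 Proof of Lemma 4

An edge is *cut* if its endpoint values differ, and each cut edge costs $16$. All data will lie in $[-2,2]$, so by clipping we may restrict all variables to this interval.

We may use positive integer vertex weights of polynomial magnitude. Indeed, a new leaf at $v$ with datum $b_v$ contributes $\min\{(x_v-b_v)^2,16\}=(x_v-b_v)^2$ after minimization. Attaching $k-1$ such leaves simulates weight $k$.

*The edge gadget.* Let $W=10^7$. A *heavy leaf* is a leaf of weight $W$. Replace each network edge $uv$ by the following graph, whose parameters $\beta$ and $\alpha_{ja}$ have absolute value at most $10^{-5}$.

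- A center $c$ has weight $1$ and datum $\beta$. It has five heavy leaves with datum $1$ and five with datum $-1$.
- For $j\in\{\pm1\}$ and $a\in\{u,v\}$, a vertex $t_{ja}$ has weight $1$ and datum $j$. It is adjacent to $a$, to $c$, and to two heavy leaves of its own. Its *outer* leaf has datum $j$. Its *inner* leaf has datum $((W+1)\alpha_{ja}-j)/W$.

This is a series-parallel replacement followed by the attachment of trees. The resulting graph is simple and has treewidth at most two.

Fix endpoint values with $|X_u|,|X_v|\le10^{-5}$. Define *state $j$* as follows. For both $a$, the vertex $t_{ja}$ and its inner leaf take the value $X_a$. The center shares one value with both vertices $t_{-j,a}$, their outer leaves, and its own five leaves with datum $-j$. All other leaves take their data.

This state cuts 13 edges, and its minimum cost is

$$208+\sum_{a\in\{u,v\}}\Big[(W+1)(X_a-\alpha_{ja})^2+\frac{W+1}W(j-\alpha_{ja})^2\Big]+\frac{7W+2}{7W+3}(\beta+j)^2<211.1.\tag{13}$$

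We claim that every optimal configuration of the gadget is in one of the two states. By Formula (13), it cuts at most 13 edges, and each heavy leaf is within $0.005$ of its datum. Each $t_{ja}$ is therefore cut from at least one of its leaves. If $c$ were cut from all ten of its leaves, there would be at least 14 cuts. Hence $c$ is within $0.005$ of $-j$ for some $j\in\{\pm1\}$.

The neighbors of $t_{ja}$ are now near $0,0,j,-j$, and those of $t_{-j,a}$ are near $0,0,-j,-j$. Each of these four vertices has at least two cut edges, and $c$ has at least five cut leaf edges. All these counts must be exact.

This forces state $j$, unless some $t_{-j,a}$ joins $a$ and its inner leaf. In that event, each of $c,t_{ju},t_{jv},t_{-j,a}$ is at least $0.99$ from its datum. The cost then exceeds $211.9$, contradicting Formula (13). The claim follows.

*Assembly.* Let the network have $m$ edges, and put $\Lambda=10^{13}m$. Give each original vertex $v$ datum $0$ and weight $\Lambda-(W+1)\deg v$, where the degree is taken in the network. Setting all original variables to zero shows that the optimum is at most $212m$. Hence every minimizer satisfies $|X_v|\le10^{-5}$.

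On this box, eliminating the gadgets leaves

$$\Lambda\|X\|^2+\sum_{e=uv}\min_{j=\pm1}\big[-2(W+1)(\alpha_{ju}X_u+\alpha_{jv}X_v)+\kappa_j\big].\tag{14}$$

Here the parameters depend on $e$, and $\kappa_j$ is the value of Formula (13) at $X_u=X_v=0$.

Let the integer $R\ge1$ bound the sum of the absolute values of all coefficients of the $\ell_e^\pm$. Minimizers of $\Psi$ satisfy $|x_v|\le R$. Put $h=10^{-6}/(\Lambda R)$.

Choose the $\alpha_{ja}$ so that the linear terms in Formula (14) equal those of $\Lambda h^2\ell_e^j(X_u/h,X_v/h)$. Then $|\alpha_{ja}|\le10^{-13}$. Next choose $\beta$ so that

$$\kappa_+-\kappa_-=\Lambda h^2\big(\ell_e^+(0,0)-\ell_e^-(0,0)\big).$$

This equation is linear in $\beta$, with coefficient $4(7W+2)/(7W+3)$. Its solution is rational and satisfies $|\beta|\le10^{-5}$.

Formula (14) now equals $\Lambda h^2\Psi(X/h)$ plus a computable rational constant. The minimizers of this function lie in the box. Equation (8) follows with $\lambda=\Lambda h^2$. ∎

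### A.7 Proof of Theorem 3

Subset Sum asks whether some of the given nonnegative integers $a_1,\dots,a_n$ sum to a given integer $t$. It is NP-complete [14]. We may assume that $n$ is a power of two, $A=\sum_ia_i\ge1$, and $0\le t\le A$. Set

$$p_i=256^{-i},\qquad\eta=\frac{p_n}{8A},\qquad p_i'=p_i+\eta a_i,\qquad\varepsilon=\frac{\eta^2}{16}.$$

Both sequences satisfy the conditions of Lemma 3, and both radii $\rho,\rho'$ exceed $\eta$. Let $S,S'$ be their sets of subset sums, and let $H,H'$ be the corresponding responses.

On a yes-instance, $S+\eta t$ meets $S'$. On a no-instance, these sets are at least $\eta$ apart. Indeed, equal index sets give a nonzero integer multiple of $\eta$, and different index sets give a difference of at least $p_n-\eta A\ge\eta$.

Consider

$$H(x,0)+H'(x+\eta t,0)+y^2.$$

This is the response of a network $\Psi$ with all $\mu_v>0$. To see this, compose the two networks in parallel, set the affine coefficients of $y$ to zero, and absorb the extra affine term in $x$ into an incident edge.

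By (a), a minimizer has $|x|\le1$ and $|x+\eta t|\le1$. By (b) and (c),

$$H(x,0)\ge\min\{\operatorname{dist}(x,S)^2,\rho^2/2\}-\varepsilon,$$

and likewise for $H'$. Therefore

$$\min\Psi\le2\varepsilon=\frac{\eta^2}8\quad\text{(yes)},\qquad\min\Psi\ge\frac{\eta^2}2-2\varepsilon=\frac{3\eta^2}8\quad\text{(no)}.$$

With $R$ as in Appendix A.6, minimizers satisfy $|x_v|\le R/\mu_v$. We can thus round each $\mu_v$ upward to the square of a rational of polynomial length, increasing the minimum by at most $\eta^2/8$. Rescaling the variables then makes every $\mu_v$ equal to $1$.

Lemma 4 now yields a Potts objective $E_\infty$ and a rational $\tau$ with the following property. On yes-instances $\min E_\infty\le\tau$, and on no-instances $\min E_\infty\ge\tau+\Delta$, where $\Delta=\lambda\eta^2/8$. This proves the Potts statement.

For class (1), define

$$E_w(X)=\|X-b\|^2+\sum_e\min\{w|(FX)_e|,16\}\le E_\infty(X).$$

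Take a minimizer of $E_w$ in $[-2,2]^d$. On each component formed by the edges with $w|(FX)_e|<16$, replace all values by one of them. Each value moves by at most $16d/w$, and every edge that remains cut already cost $16$. Hence

$$\min E_\infty\le\min E_w+128d^2/w.$$

The choice $w=256d^2/\Delta$ preserves half of the gap. Under the substitution $x=\theta wX/16$, the function $(\gamma\theta/16)E_w$ is an instance of problem (2) with the same $F$ and $\delta=32\gamma/(\theta w^2)$.

For class (2), replace $F$ by $[F,\ \zeta I]$ with $\zeta>0$, and give the new variables datum $0$. This matrix has full row rank and three nonzero entries per row. The optimal value does not increase. Since each penalty term is $\gamma$-Lipschitz, it decreases by at most $\gamma^2\zeta^2/(2\delta)$ per row. A sufficiently small rational $\zeta$ of polynomial length preserves a positive gap. ∎
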